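\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{EL and ETEL Are Second-Order Minimax\\ with Many Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This manuscript finds the second term of the minimax mean squared error in an
overidentified model with a large number $m$ of moment conditions. The best
risk that can be guaranteed near a given distribution is
\[
\frac{\sigma^2}{n}+\frac{\gamma}{n^2}+o\Big(\frac{m}{n^2}\Big),
\]
where $\sigma^2$ is the bound of Chamberlain (1987) and $\gamma$ is an
explicit quantity, typically of order $m$. The competitors are \emph{all}
estimators: they need not be smooth, invariant or bias-corrected. Empirical
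likelihood (EL) and exponentially tilted empirical likelihood (ETEL) attain the
bound without any correction if $m=o(n^{2/3})$, and this range is sharp. Their
jackknifed versions attain it for $m\le n^{1-\epsilon}$. The moment functions
are assumed bounded, smooth and localized, as with cell or spline instruments.

Newey and Smith (2004) showed, for fixed $m$, that EL has the smallest
$O(n^{-2})$ variance among bias-corrected GMM and generalized empirical
likelihood (GEL) estimators. Schennach (2005, 2007) showed that ETEL ties with
EL, and Hahn et al.\ (2024) that the usual bias corrections are interchangeable
at this order. These results do not say whether an estimator that is allowed to
be biased can do better. For growing $m$, Donald, Imbens and Newey (2003) and
Chang, Chen and Chen (2015) give first-order theory, and Donald, Imbens and
Newey (2009) give approximate risks for particular estimators. The
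many-instrument optimality results of Chamberlain (2007) and Chioda and Jansson
(2009) concern the Gaussian linear model, and that of Newey and Windmeijer
(2009) concerns a restricted class of estimators. The second-order minimax
criterion goes back to Levit (1980). Dalalyan, Golubev and Tsybakov (2006)
applied it to a semiparametric shift model. We know of no earlier bound of this
kind for moment condition models.

\section{Definitions}

The observations $x_1,\dots,x_n$ are i.i.d.\ with law $F$, and
$E_F[g(x,\theta_F)]=0$. Here $g\in\mathbb R^m$ and $\theta_F$ lies in a fixed
compact convex set $\Theta$. The sample space, $g$, $m$ and a reference law
$F_0$ in the model, with parameter $\theta_0$, may depend on $n$. Let $F_n$ be
the empirical law and
\[
h=m/n,\qquad \Delta=F_n-F,\qquad \mu v=\textstyle\int v\,d\mu,\qquad \bar v=F_nv .
\]
For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and
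$\|\cdot\|_2$ is the spectral norm. Constants $C$, and all $O$ and $o$ terms,
are uniform in $F$. Constants do not depend on $n$.

\begin{assumption}\label{A}
There are constants $C_0,C_1,\dots$ and functions $a_1,\dots,a_m\ge0$ such
that, with $\omega_j=F_0a_j$ and $W=\mathrm{diag}(\omega_j)$:
\begin{enumerate}
\item Each $\theta$-derivative of $g_j(x,\theta)$ of order $k\ge0$ is bounded
in absolute value by $C_ka_j(x)$. Also $\sum_ja_j\le C_0$ and
$\omega_j\ge1/(C_0m)$.
\item $\Omega_0=F_0[g(x,\theta_0)g(x,\theta_0)']$ satisfies
$\|\Omega_0^{-1}W\|_\infty\le C_0$.
\item $\theta_0$ is at distance at least $1/C_0$ from the boundary of $\Theta$,
and $|W^{-1/2}F_0g(\cdot,\theta)|\ge|\theta-\theta_0|/C_0$ on $\Theta$.
\end{enumerate}
\end{assumption}

This assumption is maintained throughout. Part 3 is strong identification. For
parts 1 and 2, take $g_j=a_ju(x,\theta)$, where $u$ is a bounded smooth
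residual whose conditional second moment is bounded away from zero. Both parts
hold if the $a_j$ indicate disjoint cells of probability at least $1/(Cm)$,
since $\Omega_0$ is then diagonal. They also hold for B-splines with equally
spaced knots in a variable whose density is bounded above and below. In that
case $m\Omega_0$ is banded and well conditioned, so the entries of its inverse
decay geometrically away from the diagonal (Demko, Moss and Smith, 1984).

The neighborhoods of $F_0$ in the model are
\[
\mathcal F(\delta)=\{F:\ |dF/dF_0-1|\le\delta,\ \
Fg(\cdot,\theta)=0\text{ for some }\theta\in\Theta\},\qquad \delta\le\delta_0,
\]
where $\delta_0$ is a small constant.

\subsection{The bound}

Write $g=g(x,\theta_F)$, $\dot G=\partial g/\partial\theta'$, $G=E[\dot G]$ and
$\Omega=E[gg']$. As in Newey and Smith (2004), let
\[
\Sigma=(G'\Omega^{-1}G)^{-1},\qquad H=\Sigma G'\Omega^{-1},\qquad
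P=\Omega^{-1}-\Omega^{-1}GH .
\]
Then $PG=0$, $P\Omega P=P$, $\Omega H'=G\Sigma$ and $\Omega P+GH=I$.

We estimate $\vartheta=c'\theta_F$ for a unit vector $c$. The efficient
influence function is $\psi=-c'Hg$, with variance $\sigma^2=c'\Sigma c$. The
second-order risk of an estimator $T$ is
\[
\mathcal R(T,F)=n^2\{E_F(T-\vartheta)^2-\sigma^2/n\}.
\]
Define
\[
d=\psi g+\dot G\Sigma c,\qquad B=E[dg'],\qquad r=d-BPg,\qquad
\boxed{\gamma(F)=E[r'Pr].}
\]
The identities above give
\begin{equation}\label{orth}
E[d]=E[r]=0,\qquad E[rg']P=0 .
\end{equation}
The quantity $\gamma$ measures how fast the optimal combination of moments
changes as $F$ moves in the model. It plays the part of Efron's (1975)
curvature.

For cell instruments and scalar $\theta$, let $v_j$ and $D_j$ be the means of
$u^2$ and $\partial u/\partial\theta$ in cell $j$. Let $s_j^2$ be the residual
variance in that cell when $\partial u/\partial\theta-D_ju^2/v_j$ is regressed
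on $u$. Then $\gamma=\sigma^4\sum_js_j^2/v_j+O(1)$.

To describe other estimators we also need
\[
A=E[\psi gg'],\qquad \alpha=\tr(PA),\qquad \chi=\tr(PAPA)\ge0 .
\]
We write $\dot\alpha$ for the derivative of $\alpha$ along the curve
(\ref{flow}) below, whose score is $\psi$.

\subsection{Moment conditions for GEL}

Let $\rho$ be concave (the value $-\infty$ is allowed) and smooth near zero,
with $\rho(v)=v-v^2/2+(1-\nu)v^3/3+O(v^4)$. The GEL estimator minimizes
$Q(\theta)=\sup_\lambda F_n\rho(\lambda'g(\cdot,\theta))$ over $\Theta$. EL has
$\rho(v)=\log(1+v)$ and $\nu=0$. Exponential tilting has $\nu=1/2$, and
continuous updating has $\nu=1$. The first-order conditions are $F_n\phi=0$,
where
\[
\beta=(\lambda,\theta),\qquad \beta^*=(0,\theta_F),\qquad
\phi=\nabla_\beta\,\rho(\lambda'g(x,\theta)).
\]

\subsection{Moment conditions for ETEL}

Let $\dot\tau=e^{\lambda'g(x,\theta)}$. ETEL minimizes
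$Q^{ETEL}(\theta)=\log F_n\dot\tau-\lambda'F_ng$, where $\lambda$ solves
$F_n[\dot\tau g]=0$. The criterion is $+\infty$ if there is no solution. We use
the just-identified system of Schennach (2005), in which $g$ and $\dot G$ are
evaluated at $\theta$:
\[
\beta=(\tau,\kappa,\lambda,\theta),\quad \beta^*=(1,0,0,\theta_F),\quad
\phi=\begin{bmatrix}\dot\tau-\tau\\ \dot\tau g\\
(\tau-\dot\tau)g+\dot\tau gg'\kappa\\
\dot\tau\dot G'\kappa+(\dot\tau g'\kappa-\dot\tau+\tau)\dot G'\lambda
\end{bmatrix}.
\]
When the first three blocks of $F_n\phi$ vanish and $F_n[\dot\tau gg']$ is
invertible, implicit differentiation shows that the fourth equals
$-\tau\nabla Q^{ETEL}$. For ETEL we put $\nu=0$.

For every criterion, $\hat\theta$ is a measurable global minimizer, or any
point of $\Theta$ if none exists.

\subsection{Statement of the results}

\begin{theorem}\label{lower}
Let $\sqrt h\le\delta\le\delta_0$. There are a prior $\Pi$ on
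$\mathcal F(\delta)$, a function $T^\circ$ of the sample and of $F$, and a
number $e$ such that every estimator $T$ satisfies
\[
\int\{\mathcal R(T,F)-\gamma(F)\}\,d\Pi(F)=n^2E_\Pi(T-T^\circ)^2+e,
\qquad |e|\le C\big(\delta^{-2}+m\delta+m\sqrt h/\delta\big).
\]
\end{theorem}

Given an estimator $T$, let $T_{[k]}$ be its average over all subsamples of
size $n_k=\lfloor n/k\rfloor$. Its jackknife of order $J$, a form of the
extrapolation of Schucany, Gray and Owen (1971), is
\[
T^J=\sum_{k=1}^Jw_kT_{[k]},\qquad w_k=\prod_{l\ne k}\frac{n_k}{n_k-n_l}.
\]
The weights are bounded, $\sum w_k=1$, and $\sum w_kn_k^{-j}=0$ for $0<j<J$.

\begin{theorem}\label{upper}
Let $m\le n^{1-\epsilon}$ for some $\epsilon>0$, and fix
$J\ge\max(2,1/\epsilon)$. Let $T=c'\hat\theta$ for a GEL estimator or for ETEL.
Uniformly on $\mathcal F(\delta_0)$,
\begin{align}
n(ET-\vartheta)&=-\nu\alpha+O(1+m^2/n),\label{bias}\\
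n^2(\Var T-\sigma^2/n)&=\gamma+2\nu^2\chi-2\nu\dot\alpha+O(\sqrt m+m^2/n),\label{var}\\
\mathcal R(T^J,F)&=\gamma+2\nu^2\chi+O(\sqrt m+m\sqrt h).\label{jack}
\end{align}
\end{theorem}

These are moments of the estimators themselves, not of truncated expansions.
The two theorems combine into the main result.

\begin{corollary}\label{main}
Let $m\to\infty$ with $m\le n^{1-\epsilon}$. Let $\delta_n\le\delta_0$ satisfy
$\delta_n/(m^{-1/2}+h^{1/2})\to\infty$. Then
\[
\inf_T\sup_{F\in\mathcal F(\delta_n)}\{\mathcal R(T,F)-\gamma(F)\}=o(m).
\]
Jackknifed EL and ETEL attain this value up to $o(m)$. So do uncorrected EL and
ETEL if $m=o(n^{2/3})$. If also $\delta_n\to0$, then
$\inf_T\sup_{\mathcal F(\delta_n)}\mathcal R(T,F)=\gamma(F_0)+o(m)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{lower} with $\delta\le\delta_n$ tending to zero so slowly
that $e=o(m)$. For the upper bound take $\nu=0$ in Theorem \ref{upper}, and note
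that $(m^2/n)^2=o(m)$ when $m=o(n^{2/3})$. The last claim holds because
$|\gamma(F)-\gamma(F_0)|\le Cm\delta_n$, by Lemma \ref{smooth} below.
\end{proof}

The exponent $2/3$ cannot be raised. Consider a nonparametric version of the
common mean problem of Neyman and Scott (1948), with $x=(\ell,y)$,
$g_j=1\{\ell=j\}(y-\theta)$ and $\Theta=[-1,1]$. Under $F_0$, let $\ell$ be
uniform on $\{1,\dots,m\}$. Let $y$ be independent of $\ell$, with a fixed
bounded law whose moments are $\mu_1=0$, $\mu_2=1$, $\mu_3,\dots$. Then
\[
\sigma^2=1,\qquad\gamma=(m-1)(\mu_4-1-\mu_3^2),\qquad\alpha=(m-1)\mu_3 .
\]

\begin{theorem}\label{sharp}
In this model let $\mu_3=0\neq\mu_5$, $m\to\infty$ and $m\le n^{1-\epsilon}$.
Then
\begin{align*}
\mathcal R(\hat\theta^{EL},F_0)&=\gamma+(\mu_5^2+o(1))\,m^4/n^2+o(m),\\
\mathcal R(\hat\theta^{ETEL},F_0)&=\gamma+(4\mu_5^2+o(1))\,m^4/n^2+o(m).
\end{align*}
Hence each of them attains the bound if and only if $m=o(n^{2/3})$.
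\end{theorem}

\section{Bounds on the population matrices}

All the quantities of Section 1.1 can be defined at any pair $(f,\theta)$, with
$f$ a bounded function, by evaluating $g$ at $\theta$ and taking
$E[v]=F_0(fv)$. The pair need not satisfy the moment conditions. Give the pairs
the norm $\sup|f|+|\theta|$. Call a map \emph{uniformly smooth} if it and each
of its Fr\'echet derivatives are bounded, uniformly in $n$, on a ball of fixed
radius around $(1,\theta_0)$.

\begin{lemma}\label{smooth}
The following maps are uniformly smooth:
\begin{itemize}
\item $W^{-1}G$, $H$, $\Sigma$ and $\Sigma^{-1}$, normed by the largest entry;
\item $W^{-1}\Omega$, $\Omega^{-1}W$, $PW$, $W^{-1}A$ and $W^{-1}B'$, normed by
$\|\cdot\|_\infty$;
\item $\psi$, $g$, $d$ and $r$, normed by $\sup_x|\cdot|_1$;
\item $\gamma/m$, $\alpha/m$ and $\chi/m$.
\end{itemize}
Moreover $|P_{jk}|\le\|P\|_2\le Cm$. If $\delta\le\delta_0$ and
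$F\in\mathcal F(\delta)$, then $|\theta_F-\theta_0|\le C\delta$ and
$|W^{-1/2}Fg(\cdot,\theta)|\ge|\theta-\theta_F|/C$ on $\Theta$.
\end{lemma}

\begin{proof}
For $g$, $W^{-1}G$ and $W^{-1}\Omega$ the claim follows from part 1 of
Assumption \ref{A}. For $\Omega^{-1}W$ it follows from part 2 and a Neumann
series. Cauchy--Schwarz gives
\begin{equation}\label{cs}
\Big(\sum_j|\xi_j|a_j\Big)^2\le C\sum_j\xi_j^2a_j ,
\end{equation}
so $\Omega_0\le CW$. Part 3 gives $G'W^{-1}G\ge I/C$ at $F_0$. Thus
$\Sigma^{-1}=G'\Omega^{-1}G$ is bounded below at $F_0$, and it is uniformly
smooth because $\sum\omega_j\le C_0$. The other maps are built from these by
sums, products and expectations. For $r$, write $BPg=(BW^{-1})(WP)g$ and note
that both matrices have bounded column sums. Finally
$\|P\|_2\le\|P\|_\infty\le Cm\|PW\|_\infty$.

If $F\in\mathcal F(\delta)$, then $|(F-F_0)g_j(\cdot,\theta)|\le
C\delta\omega_j$. With part 3, this proves $|\theta_F-\theta_0|\le C\delta$. It
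also proves the last inequality outside any fixed ball around $\theta_0$, once
$\delta_0$ is small. Inside a small ball, the derivative of $W^{-1/2}Fg$ is
close to its value at $(F_0,\theta_0)$, whose singular values are bounded below.
\end{proof}

Through each $F\in\mathcal F(\delta_0)$ passes the curve
\begin{equation}\label{flow}
\partial_tf=\psi f,\qquad\partial_t\theta=\Sigma c .
\end{equation}
It stays in the model, because $\partial_tE[g]=-\Omega H'c+G\Sigma c=0$ and
then $\partial_tE[1]=-c'HE[g]=0$. Along it, $\partial_t\vartheta=\sigma^2$.

\subsection{The inverse Jacobians}

Assign the envelope $a_j$ to the $j$th coordinates of $\lambda$ and $\kappa$,
and the envelope $1$ to $\tau$ and to the coordinates of $\theta$. Extend $a$,
$\omega$ and $W$ accordingly. For both systems, on a fixed $|\cdot|_\infty$-ball
around $\beta^*$ and for each $i\ge0$,
\begin{equation}\label{L1}
|\partial_{k_1}\cdots\partial_{k_i}\phi_l(x,\beta)|\le
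C\,a_l(x)a_{k_1}(x)\cdots a_{k_i}(x).
\end{equation}
Let $\Phi=E[\partial\phi(x,\beta^*)/\partial\beta']$. For GEL,
\[
\Phi=\begin{bmatrix}-\Omega&G\\G'&0\end{bmatrix},\qquad
\Phi^{-1}=\begin{bmatrix}-P&H'\\H&\Sigma\end{bmatrix}.
\]
For ETEL (Schennach, 2005, Section 3),
\[
\Phi=\begin{bmatrix}-1&0&0&0\\0&0&\Omega&G\\0&\Omega&-\Omega&0\\0&G'&0&0\end{bmatrix},
\qquad
\Phi^{-1}=\begin{bmatrix}-1&0&0&0\\0&P&P&H'\\0&P&P-\Omega^{-1}&H'\\0&H&H&-\Sigma\end{bmatrix}.
\]
By Lemma \ref{smooth}, in both cases
\begin{equation}\label{L2}
\|\Phi^{-1}W\|_\infty+\|(\Phi')^{-1}W\|_\infty\le C,
\end{equation}
and the $\theta$-rows of $\Phi^{-1}$ have bounded entries.

\section{Stochastic expansion}

In Sections 3--5 we assume $m\le n^{1-\epsilon}$. We will show that the usual
expansion remains valid to every order, with $h$ in place of $1/n$ as the small
parameter.

\subsection{Moments of tree statistics}

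Let $K(x,y)$ and $K_o(y)$ be functions with values in $[0,Cm]$ whose
$F$-integrals in any one argument are at most $C$. A \emph{tree statistic of
degree $s$} is an integral $\int u\prod_vd\mu_v(x_v)$ over the vertices of a
rooted tree of bounded size. Here $s$ of the measures $\mu_v$ equal $\Delta$,
the others equal $F$, and the nonrandom integrand satisfies
\[
|u|\le CK_o(x_{\rm root})\prod_{\text{edges }(v,w)}K(x_v,x_w).
\]
It has a \emph{bounded root} if $K_o\le C$. The next lemma is a version of the
familiar counting of loops in diagram expansions.

\begin{lemma}\label{trees}
Consider tree statistics of positive degree whose degrees add up to $S$.
\begin{enumerate}
\item The mean of their product is $O(h^{\lceil S/2\rceil})$.
\item If there are two, both with bounded roots, their covariance is
$O(n^{-1}h^{\lceil S/2\rceil-1})$.
\item For a fixed integrand, the mean of a tree statistic is a polynomial in
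$1/n$ without constant term, whose coefficient of $n^{-j}$ is $O(m^j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $\Delta=n^{-1}\sum_i(\delta_{x_i}-F)$, and partition the $S$ vertices
according to their sample index. A partition with $b$ blocks contributes
$n(n-1)\cdots(n-b+1)n^{-S}I$, where the integral $I$ does not involve the sample
size. If some block is a singleton then $I=0$, so we may take $b\le S/2$.

Bound $|\delta_{x_i}-F|$ by $\delta_{x_i}+F$. Then $|I|$ is at most a bounded sum
of $F$-integrals of the kernels, in each of which $j\le S-b$ identifications of
variables have been made. Regard each $K_o$ as an edge to one common extra
vertex. Before the identifications the graph is a tree, so afterwards a spanning
tree omits $j$ edges. Bound each omitted edge by $Cm$, and integrate the
spanning tree from its leaves towards the extra vertex. This gives
$|I|\le Cm^{S-b}$ and proves parts 1 and 3.

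For part 2, drop the bounded factors $K_o$, which leaves two disjoint trees.
Suppose a block meets both. If the identifications connect the trees, a spanning
tree omits only $j-1$ edges. If they do not, that block is not fully identified,
so $j\le S-b-1$. In either case
\begin{equation}\label{mixed}
|I|\le Cm^{S-b-1},
\end{equation}
and the contribution is $O(n^{-1}h^{S-b-1})$. If no block meets both trees, $I$
factorizes and also occurs in the product of the means. Its two weights differ
by $O(n^{b-S-1})$, so its net contribution is $O(n^{-1}h^{S-b})$.
\end{proof}

\subsection{Expansion of the local root}

Let $\beta^*+\sum_{s\ge1}t^s\beta_s$ be the Taylor series of the root of
$(F+t\Delta)\phi=0$.

\begin{lemma}\label{expand}
Let $\phi$ be any system with $F\phi(\cdot,\beta^*)=0$ that satisfies (\ref{L1})
and (\ref{L2}). Each coordinate of $\beta_s$ is a bounded sum of tree statistics
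of degree $s$. Their roots are bounded if the corresponding row of $\Phi^{-1}$
has bounded entries.

There is a constant $\delta_1>0$ with the following property. For each $N$ and
all large $L$, outside an event of probability $O(n^{-N})$,
\begin{equation}\label{hess}
\|W^{-1/2}\{F_n\partial\phi(\cdot,\beta)-\Phi\}W^{-1/2}\|_2\le
C|\beta-\beta^*|_\infty+o(1)
\end{equation}
on the ball $|\beta-\beta^*|_\infty\le\delta_1$, and $F_n\phi$ has exactly one
root $\tilde\beta$ in that ball. This root satisfies
$|\tilde\beta-\beta^*|_\infty=o(1)$ and
$|\tilde\beta-\beta^*-\sum_{s\le L}\beta_s|_\infty\le n^{-N}$.
\end{lemma}

\begin{proof}
Put $K_k(y)=\sum_l|(\Phi^{-1})_{kl}|a_l(y)$ and $K(x,y)=\sum_ka_k(x)K_k(y)$. By
(\ref{L2}) these kernels meet the requirements of Section 3.1. Equating powers
of $t$ expresses $\beta_s$ as a fixed linear combination of terms
\[
\int\Phi^{-1}\partial^i\phi(x,\beta^*)[\beta_{s_1},\dots,\beta_{s_i}]\,d\mu(x).
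\]
In each term either $\mu=\Delta$ and $s_1+\dots+s_i=s-1$, or $\mu=F$, $i\ge2$
and $s_1+\dots+s_i=s$. The first claim follows by induction from (\ref{L1}),
with $K_o=K_k$ for coordinate $k$.

We next use the matrix Bernstein inequality (Tropp, 2012). It concerns i.i.d.\
centered $D\times D$ matrices $X_i$ with $\|X_i\|_2\le R$ and
$\|EX_iX_i'\|_2,\|EX_i'X_i\|_2\le v$, and states that
\[
\Pr(\|\bar X\|_2>u)\le2D\exp\{-nu^2/(2v+2Ru/3)\}.
\]
Let $\tilde a=W^{-1/2}a$. Then $|\tilde a|^2\le Cm$, and
$\|E\tilde a\tilde a'\|_2\le C$ by (\ref{cs}). The matrix
$W^{-1/2}\partial\phi(x,\beta^*)W^{-1/2}$ is dominated entrywise by
$C\tilde a\tilde a'$. After centering, the inequality therefore applies to it
and to $\tilde a\tilde a'$, with $R,v\le Cm$. Replacing $\beta^*$ by $\beta$
changes that matrix entrywise by at most
$C|\beta-\beta^*|_\infty\tilde a\tilde a'$. This proves (\ref{hess}).

The Schur test and (\ref{L2}) give $\|W^{1/2}\Phi^{-1}W^{1/2}\|_2\le C$. So for
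small $\delta_1$, the map $\beta\mapsto\beta-\Phi^{-1}F_n\phi(\cdot,\beta)$ has
Lipschitz constant $1/2$ on the ball, for the norm $|W^{1/2}\cdot|$. Uniqueness
follows.

Let $\eta=n^{-\epsilon/4}$. By Lemma \ref{trees} applied to high even powers,
Markov's inequality and a union bound, we may assume
$|\beta_s|_\infty\le\eta^s$ for all $s\le L$. The function
\[
R(t)=\Phi^{-1}(F+t\Delta)\,\phi\Big(\cdot,\beta^*+\sum_{s\le L}t^s\beta_s\Big)
\]
vanishes at zero together with its first $L$ derivatives. On $[0,1]$, the $j$th
derivative of $\phi_l$ along this path is at most $C\eta^ja_l$. Hence
$|R^{(L+1)}|_\infty\le Cm\eta^L$, and the same bound holds for $|R(1)|_\infty$.
Since $|W^{1/2}\xi|/C\le|\xi|_\infty\le C\sqrt m\,|W^{1/2}\xi|$, the contraction
has a fixed point within $|\cdot|_\infty$-distance $Cm^{3/2}\eta^L$ of the
truncated series. This is at most $n^{-N}$ for large $L$.
\end{proof}

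\subsection{Proof that $\hat\theta=\tilde\theta$}

The statements of this subsection hold outside an event of probability
$O(n^{-N})$. Fix a small constant $\delta_2$.

\emph{GEL, distant points.} The function
$(Fg(\cdot,\theta))'W^{-1}g(x,\theta)$ is bounded and Lipschitz in $\theta$. By
Hoeffding's inequality on a grid, its sample mean is within $o(1)$ of its
expectation, uniformly in $\theta$. Take $\lambda=tW^{-1}Fg(\cdot,\theta)$ with a
small constant $t$. For $|\theta-\theta_F|\ge\delta_2$, Lemma \ref{smooth} gives
\begin{equation}\label{far}
Q(\theta)\ge t(\delta_2^2/C-o(1))-Ct^2\ge\text{a positive constant}.
\end{equation}
By concavity,
$Q(\tilde\theta)=F_n\rho(\tilde\lambda'g(\cdot,\tilde\theta))$, which is $o(1)$.

\emph{GEL, nearby points.} Let $\theta=\tilde\theta+v$ with
$0<|v|\le2\delta_2$, and let $\xi=(\Omega^{-1}Gv,\,v)$. Then
$|\xi|_\infty\le C|v|$ and $\xi'\Phi\xi=v'\Sigma^{-1}v$. Expand $F_n\rho$ from its
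stationary point $\tilde\beta$ to $\tilde\beta+\xi$. By (\ref{hess}),
\[
Q(\theta)-Q(\tilde\theta)\ge\tfrac12v'\Sigma^{-1}v-(C\delta_2+o(1))|v|^2>0 .
\]
Hence $\hat\theta=\tilde\theta$.

\emph{ETEL.} Fix $\theta$ with $|\theta-\theta_F|\le\delta_2$, and consider the
first three blocks as a system in $(\tau,\kappa,\lambda)$. At $\theta_F$, the
nonzero blocks of its inverse Jacobian are $-1$ and $\Omega^{-1}$, so (\ref{L2})
holds. By (\ref{L1}), the $(k,l)$ entry of the population Jacobian moves by at
most $C|\beta-\beta^*|_\infty F(a_ka_l)$. A contraction in $|\cdot|_\infty$
therefore gives a population root within $C\delta_2$ of $(1,0,0)$, at which
(\ref{L2}) still holds.

Apply Lemma \ref{expand} to these systems on a grid of $\theta$'s of mesh
$n^{-2}$. Between grid points, the root at the nearest grid point leaves a
residual $\Phi^{-1}F_n\phi$ of size $O(m/n^2)$, so the contraction in that lemma
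again yields a root. Thus every $\theta$ in the ball has a sample root within
$C\delta_2+o(1)$ of $(1,0,0)$. At that root $F_n[\dot\tau gg']$ is positive
definite, by (\ref{hess}). By convexity, its $\lambda$ is the unique tilting
multiplier. So $Q^{ETEL}$ is smooth on the ball, and $Q^{ETEL}(\theta_F)=o(1)$.

For any $\theta$ and any admissible EL multiplier $\xi$, Jensen's inequality
gives $F_n\log\{(1+\xi'g)\dot\tau/F_n\dot\tau\}\le0$. Hence $Q^{ETEL}\ge Q^{EL}$.
By (\ref{far}), ETEL has a global minimizer, and every such minimizer is interior
to the ball. It then solves the full system within distance $\delta_1$ of
$\beta^*$, so it equals $\tilde\theta$.

\medskip
Write $\vartheta_s=c'\theta_s$ for $s\ge1$. Since $\Theta$ is bounded and the
$\vartheta_s$ have bounded moments, we can fix $L$ so that
\begin{equation}\label{series}
E\Big(c'\hat\theta-\vartheta-\sum_{s=1}^L\vartheta_s\Big)^2=O(n^{-8}).
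\end{equation}

\section{The terms $\vartheta_1$ and $\vartheta_2$}

\subsection{Calculation for GEL}

The first-order terms are $\lambda_1=P\bar g$ and $\theta_1=-H\bar g$, so
$\vartheta_1=\bar\psi$. At order $t^2$ we find $\theta_2=-HN_1-\Sigma N_2$. With
$\partial_i=\partial/\partial\theta_i$ and repeated indices summed,
\begin{align*}
N_1&=-\Delta(gg')\lambda_1+(1-\nu)E[g(\lambda_1'g)^2]
+\theta_{1i}\big\{\Delta\partial_ig+\tfrac12E[\partial_i\dot G]\theta_1
-E[\partial_i(gg')]\lambda_1\big\},\\
N_2&=(\Delta\dot G)'\lambda_1-E[(\lambda_1'g)\dot G']\lambda_1
+\theta_{1i}E[\partial_i\dot G]'\lambda_1 ,
\end{align*}
where the expectations are over $x$ only. The terms without $\theta_1$ contribute
$-\bar d'\lambda_1+\lambda_1'B\lambda_1-\nu\lambda_1'A\lambda_1$ to
$\vartheta_2$. Therefore
\begin{equation}\label{quad}
\vartheta_2=-\bar r'P\bar g-\nu\,\bar g'PAP\bar g+\bar\zeta'H\bar g .
\end{equation}
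Here $\zeta(x)$ is a centered vector of length $\dim\theta$. It is uniformly
smooth in the supremum norm, because $H$ has bounded entries and $P$ maps vectors
with entries $O(\omega_j)$ to bounded vectors.

Write $\vartheta_s=\int q_s\,d\Delta^s$, with $q_s$ symmetric and centered in each
argument. Let $x$ and $y$ be independent draws from $F$. From (\ref{quad}) and
(\ref{orth}) we obtain $|q_2|\le Cm$ and
\begin{align}
b(F):=E\,q_2(x,x)&=-\nu\alpha+E[\zeta'Hg],\label{b}\\
2E\,q_2(x,y)^2&=\gamma+2\nu^2\chi+O(\sqrt m).\label{q2}
\end{align}
For (\ref{q2}), note that the kernels $r(x)'Pg(y)$, $r(y)'Pg(x)$ and
$g(x)'PAPg(y)$ are mutually orthogonal. Their squared norms are $\gamma$,
$\gamma$ and $\chi$, and the remaining kernel is bounded.

\subsection{Proof that ETEL has the same terms as EL}

This identity is due to Schennach (2005, Section 5.1); here is a short argument.
For ETEL, $\beta_1=(0,-P\bar g,-P\bar g,-H\bar g)$. Along the root of
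$(F+t\Delta)\phi=0$ we therefore have
\[
\tau=1+O(t^2),\qquad\dot\tau=1+\kappa'g+O(t^2),\qquad(F+t\Delta)g=O(t).
\]
The sum of the second and third blocks, and the fourth block, then give
\[
(F+t\Delta)\big[g\{1+\kappa'g+(\kappa'g)^2\}\big]=O(t^3),\qquad
(F+t\Delta)\big[(1+\kappa'g)\dot G'\kappa\big]=O(t^3).
\]
So $(-\kappa,\theta)$ solves the EL equations up to $O(t^3)$, and
(\ref{quad})--(\ref{q2}) hold for ETEL with $\nu=0$.

\section{Calculation of the risk}

We now prove Theorem \ref{upper}. Since $E\vartheta_2=b/n$ and
$E\vartheta_s=O(h^2)$ for $s\ge3$, equation (\ref{bias}) follows from
(\ref{series}) and (\ref{b}).

\subsection{Calculation of the variance}

By Lemma \ref{trees}, $\Cov(\vartheta_s,\vartheta_{s'})=O(h^2/n)$ when
$s+s'\ge5$. Also $n^2\Var\vartheta_2=2Eq_2(x,y)^2+O(m^2/n)$. Counting indices, and
using (\ref{mixed}) for the terms of order $n^{-3}$,
\begin{equation}\label{cov}
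n^2\Cov(\bar\psi,\vartheta_2+\vartheta_3)
=E[\psi(x)q_2(x,x)]+3E[\psi(x)q_3(x,y,y)]+O(m^2/n).
\end{equation}

There is no need to compute $q_3$. For fixed $n$, the implicit function theorem
makes the root of $\mu\phi=0$ a smooth function of the signed measure $\mu$ near
$F$, in total variation. Let $\vartheta(\mu)$ be the resulting value of
$c'\theta$. Then
$q_s=\vartheta^{(s)}(F)[\delta_{x_1}-F,\dots,\delta_{x_s}-F]/s!$, and $b$ is the
restriction to the model of
\[
b(\mu)=\tfrac12\int\vartheta''(\mu)[\delta_x-\mu,\delta_x-\mu]\,d\mu(x).
\]
Differentiate at $F$ in the direction $\psi F$. The outer measure gives the first
expectation in (\ref{cov}), and $\vartheta''(\mu)$ gives the second. The
centering gives zero, because $\int(\delta_x-F)\,dF(x)=0$.

The two expectations in (\ref{cov}) thus add up to the derivative $\dot b$ of $b$
along the curve (\ref{flow}). That curve lies in the model, where (\ref{b}) is
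valid. So $\dot b=-\nu\dot\alpha+O(1)$, and
\begin{equation}\label{covb}
\Cov\Big(\bar\psi,\sum_{s=2}^L\vartheta_s\Big)=\dot b/n^2+O(h^2/n).
\end{equation}
Together with (\ref{q2}) and (\ref{series}), this proves (\ref{var}).

\subsection{Calculation for the jackknife}

Apply (\ref{series}) at the sample sizes $n_k$, with $\epsilon/2$ in place of
$\epsilon$. The jackknife leaves $\bar\psi$ unchanged, and it turns $\vartheta_2$
into the U-statistic $U$ with kernel $q_2$. Let $V$ be the jackknife of
$\sum_{s=3}^L\vartheta_s$.

Averaging does not increase a variance, so $\Var V=O(h^2/n)$. Part 3 of Lemma
\ref{trees} gives $EV=O(h^J)=O(1/n)$. Observations outside a subsample are
independent of it, so (\ref{covb}) gives
\[
\Cov(\bar\psi,U+V)=\sum_kw_k\frac{n_k}{n}\Big\{\frac{\dot b}{n_k^2}+O(h^2/n)\Big\}
=O(h^2/n).
\]
Finally, $EU^2=2Eq_2(x,y)^2/\{n(n-1)\}$, and $n^2|\Cov(U,V)|\le Cm\sqrt h$ by
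Cauchy--Schwarz. Now (\ref{q2}) yields (\ref{jack}). \qed

\section{Proof that no estimator does better}

We prove Theorem \ref{lower} by two integrations by parts. The first is the
identity behind the van Trees inequality (Gill and Levit, 1995), and it removes
$\sigma^2/n$ exactly. The second is taken in a direction that depends on the
data, in the spirit of Bobrovsky, Mayer-Wolf and Zakai (1987). That direction is
the vector $P\bar g$ of overidentifying residuals.

\subsection{Construction of the prior}

For $z\in\mathbb R^m$, start at $(1,\theta_0)$ and follow for unit time the vector
field
\[
(f,\theta)\longmapsto\big((z'r)f,\ -HB'z\big).
\]
This flow stays in the model. Indeed, the derivative of $E[g]$ along it is
$(I-\Omega P-GH)B'z=0$, and that of $E[1]$ is $z'(E[d]-BPE[g])=0$. From the point
reached, follow (\ref{flow}) for time $t$. Call the result
$(f_{t,z},\theta_{t,z})$. From now on all quantities are evaluated at this pair.

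Both vector fields are uniformly smooth, with $z$ measured in $|\cdot|_\infty$. By
Gronwall's inequality, $(t,z)\mapsto(f_{t,z},\theta_{t,z})$ has first and second
derivatives bounded by $C$ on a fixed neighborhood of zero. So for
$\delta'=\delta/C$, the cube $|t|,|z|_\infty\le\delta'$ is mapped into
$\mathcal F(\delta)$.

The score for $t$ is exactly $\psi$. Let $S=\nabla_z\log f_{t,z}$, which equals $r$
at the origin. The duality between $|\cdot|_\infty$ and $|\cdot|_1$ gives, on the
cube,
\begin{equation}\label{score}
\sup_x|S-r|_1\le C\delta,\qquad\sum_k|\partial\theta/\partial z_k|\le C .
\end{equation}
Differentiating $E[1]=1$ and $E[g]=0$, and using $PG=0$, gives
\begin{equation}\label{tangent}
E[S]=0,\qquad E[Sg']P=0 .
\end{equation}

Under $\Pi$, let $t,z_1,\dots,z_m$ be independent with density
$p(u)=\cos^2(\pi u/2\delta')/\delta'$ on $[-\delta',\delta']$. Its score
$\iota=p'/p$ has second moment $(\pi/\delta')^2$. Let $\Lambda$ be the joint
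density of $(t,z)$ and the sample, and define
\[
V_1=\frac{\partial_t\Lambda}{\Lambda}=n\bar\psi+\iota(t),\qquad
V_2=\frac{\mathrm{div}_z(\Lambda P\bar g)}{\Lambda},\qquad
T^\circ=\vartheta+\frac{V_1-V_2}{n}.
\]
We may assume $E_{F_0}T^2<\infty$, since otherwise both sides of the claimed
identity are infinite. The integrations by parts below are then justified: the
likelihood and its derivatives are bounded, and $p$ vanishes at $\pm\delta'$.

Put $Y=n(T-\vartheta)-V_1$, so that
\begin{equation}\label{pyth}
n^2E_\Pi(T-T^\circ)^2=E_\Pi Y^2+2E_\Pi[YV_2]+E_\Pi V_2^2 .
\end{equation}

\subsection{Calculation of $E_\Pi Y^2$}

Integration by parts in $t$ gives $E_\Pi[(T-\vartheta)V_1]=E_\Pi\sigma^2$. Also
$E_\Pi V_1^2=nE_\Pi\sigma^2+(\pi/\delta')^2$. Hence
\begin{equation}\label{Y2}
E_\Pi Y^2=\int\mathcal R(T,F)\,d\Pi+(\pi/\delta')^2 .
\end{equation}

\subsection{Calculation of $E_\Pi[YV_2]$}

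Integrate by parts in $z$. Since $P\bar g$ is centered given $(t,z)$,
\[
E_\Pi[YV_2]=nE_\Pi\big[(P\bar g)'(\nabla_z\vartheta+F_n\nabla_z\psi)\big]
=E_\Pi\big[(Pg)'\nabla_z\psi\big].
\]
This does not depend on $T$. To evaluate it, differentiate the identity
$E[\psi g+\dot G\Sigma c]=0$ with respect to $z_k$ and multiply by $P$. The term
containing the derivative of $\Sigma$ vanishes because $PG=0$. What remains is
\[
PE\Big[g\frac{\partial\psi}{\partial z_k}\Big]
=-PE[dS_k]-\sum_iPE\big[\psi\,\partial_ig+\partial_i\dot G\,\Sigma c\big]
\frac{\partial\theta_i}{\partial z_k}.
\]
Take the $k$th coordinate and sum over $k$. The vectors that multiply
$\partial\theta_i/\partial z_k$ have bounded entries, so by (\ref{score}) they
contribute $O(1)$. By (\ref{tangent}), (\ref{score}) and $|P_{jk}|\le Cm$,
\[
E[S'Pd]=E[S'Pr]=\gamma+O(m\delta).
\]
Therefore
\begin{equation}\label{YV}
E_\Pi[YV_2]=-E_\Pi\gamma+O(1+m\delta).
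\end{equation}

\subsection{Calculation of $E_\Pi V_2^2$}

Let $\iota(z)=(\iota(z_k))_k$ and $D(x)=\mathrm{div}_z(Pg(x))$. Then
\[
V_2=n\bar r'P\bar g+n(\bar S-\bar r)'P\bar g+\iota(z)'P\bar g+\bar D .
\]

\emph{First two terms.} Let $v(x)$ satisfy $E[v]=0$, $E[vg']P=0$ and
$|v|_1\le C$. In the expansion of $E(n\bar v'P\bar g)^2$, two of the three
pairings of sample indices vanish. Since $|v'Pg|\le Cm$,
\[
E(n\bar v'P\bar g)^2=E[v'Pv]+O(mh).
\]
So the first term has second moment $E_\Pi\gamma+O(mh)$, and the second has second
moment $O(m\delta^2+mh)$.

\emph{Third term.} Its second moment is
\[
n^{-1}E_\Pi[\iota(z)'P\iota(z)]\le Ch\,E_\Pi|\iota(z)|^2\le Cmh/\delta^2 .
\]

\emph{Fourth term.} Differentiating $E[Pg]=0$ and using (\ref{tangent}) shows that
$E[D]=0$. Let $M(x)$ be the Jacobian of $z\mapsto Pg(x)$. Since $Pg=W^{-1}(WP)g$,
Lemma \ref{smooth} gives $|M\xi|_1\le Cm|\xi|_\infty$. The trace of $M$ is the
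average of $\xi'M\xi$ over $\xi\in\{-1,1\}^m$, so $|D|\le Cm$. Thus
$E\bar D^2\le Cmh$.

Because $\gamma\le Cm$ and $h\le\delta^2$, the triangle inequality gives
\begin{equation}\label{V2}
E_\Pi V_2^2=E_\Pi\gamma+O(m\delta+m\sqrt h/\delta).
\end{equation}
Substituting (\ref{Y2}), (\ref{YV}) and (\ref{V2}) into (\ref{pyth}) proves Theorem
\ref{lower}. \qed

\section{Calculation of the bias for a common mean}

We will show that the biases of EL and ETEL are $-\mu_5h^2$ and $-2\mu_5h^2$, up to
$O(h^3+1/n)$. With (\ref{var}), this proves Theorem \ref{sharp}.

\subsection{The estimating equations}

Under $F_0+t\Delta$, let $\pi_j$ be the mass of cell $j$. Let $M_k$ be the $k$th
moment of $y-\theta$ within that cell, and let $\lambda$ be the cell's multiplier;
we suppress the index $j$. At $\theta=0$,
\[
\pi_j=\frac{1+te_0}{m},\qquad M_k=\mu_k+\frac{te_k}{1+te_0},
\]
where $e_0=m\Delta1\{\ell=j\}$ and $e_k=m\Delta[1\{\ell=j\}(y^k-\mu_k)]$. In
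particular $M_1$ and $M_3$ are $O(t)$. Put
\[
X_1=\frac{M_1}{M_2},\qquad X_2=\frac{M_1^2M_3}{M_2^3},\qquad
X_3=\frac{M_1^3M_4}{M_2^4},\qquad X_4=\mu_5M_1^4 .
\]

For EL, the weights $1/(1+\lambda(y-\theta))$ average to one within each cell, so
the equation for $\theta$ is $\sum_j\pi_j\lambda=0$. The multiplier solves
$M_1-\lambda M_2+\lambda^2M_3-\cdots=0$. At $\theta=0$ this gives
\begin{equation}\label{fEL}
\lambda=X_1+X_2-X_3+X_4+O(t^5).
\end{equation}

For ETEL, let $\tau_j$ and $\tau_jv_j$ be the cell means of $\dot\tau$ and
$\dot\tau(y-\theta)^2$. Then $d\lambda/d\theta=1/v_j$,
$d\tau_j/d\theta=-\lambda\tau_j$ and $\tau=\sum\pi_j\tau_j$. The equation
$-\tau\,dQ^{ETEL}/d\theta=0$ reads
\begin{equation}\label{eqETEL}
\sum_j\pi_j\{M_1/v_j+\lambda(\tau_j-1)\}+(\tau-1)\sum_j\pi_j(M_1/v_j-\lambda)=0 .
\end{equation}
At $\theta=0$ we have $\lambda=-X_1+O(t^3)$, and, up to $O(t^4)$,
\[
\tau_j=1-\frac{M_1^2}{2M_2},\qquad
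\tau_jv_j=M_2-X_1M_3+\tfrac12X_1^2M_4-\tfrac16\mu_5X_1^3 .
\]
It follows that
\begin{equation}\label{fETEL}
M_1/v_j+\lambda(\tau_j-1)=X_1+X_2-\tfrac12X_3+\tfrac16X_4+O(t^5).
\end{equation}

\subsection{Reduction to expectations}

Expand the sums over $j$ in powers of $\theta$ and $t$. A coefficient of order $t^s$
is an average over cells of a fixed homogeneous polynomial of degree $s$ in the
$e_k$. It is a sum of tree statistics with bounded root, with $K$ equal to $m$ times
the indicator of sharing a cell. For $s\ge1$, Lemma \ref{trees} shows that it has
mean $O(h^{\lceil s/2\rceil})$ and variance $O(1/n)$. It also has bounded moments,
and it exceeds one in absolute value with probability $O(n^{-N})$ for every $N$.

In both equations the coefficient of $\theta t^0$ is $-1$, so each $\vartheta_s$ is a
fixed polynomial in these coefficients. Replacing them by their means changes
$E\vartheta_s$ by $O(1/n)$, since every term that contributes to the difference
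contains at least two centered factors.

Now condition on the cell size, that is, on $e_0$. The $e_k$ with $k\ge1$ are then
scaled sums of centered i.i.d.\ variables, and $e_1e_2$ has conditional mean zero
because $\mu_3=0$. Up to $O(h^3)$, the factors $1+te_0$ can be ignored, and
\begin{gather*}
E[e_1e_2^2]=E[e_1^2e_3]=E[e_1^2e_2e_3]=\mu_5h^2,\qquad
E[e_1^3e_4]=3\mu_5h^2,\qquad E[e_1^4]=3h^2,\\
E[e_1^3]=E[e_1e_2^3]=E[e_1^3e_2]=0 .
\end{gather*}
The terms of degree at most four, and their means, are as follows.
\[
\begin{array}{llr}
X_1:& e_1-e_1e_2+e_1e_2^2-e_1e_2^3 & \mu_5h^2\\
X_2:& e_1^2e_3-3e_1^2e_2e_3 & -2\mu_5h^2\\
X_3:& \mu_4e_1^3+e_1^3e_4-4\mu_4e_1^3e_2 & 3\mu_5h^2\\
X_4:& \mu_5e_1^4 & 3\mu_5h^2
\end{array}
\]
So (\ref{fEL}) contributes $-\mu_5h^2$, and (\ref{fETEL}) contributes $-2\mu_5h^2$. At
$\theta=0$, the two factors of the last term of (\ref{eqETEL}) have mean coefficients
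$O(h)$ and $O(h^2)$, so that term contributes $O(h^3)$.

In each averaged equation, the coefficients free of $\theta$ are $O(h^2)$, and every
coefficient of a positive power of $t$ is $O(h)$. Hence
$\sum_{s\le4}E\vartheta_s$ equals the contribution just found, up to $O(h^3+1/n)$. The
terms with $s\ge5$ have mean $O(h^3)$. \qed

\section{Conclusion}

Let $m\to\infty$ with $m\le n^{1-\epsilon}$.

\begin{enumerate}
\item No estimator has risk below $\sigma^2/n+\gamma/n^2$, by a fixed multiple of
$m/n^2$, throughout a neighborhood of $F_0$ (Section 6). Not knowing the optimal
combination of moments costs $\gamma/\sigma^2+o(m)$ observations.

\item EL and ETEL attain this risk when $m=o(n^{2/3})$, and their jackknifed versions
attain it in the whole range (Section 5). When $m$ is of order $n^{2/3}$ or larger,
the uncorrected estimators can miss the bound and need no longer tie (Section 7).

\item If $T$ and $T'$ both attain the bound, Theorem \ref{lower} gives
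$E_\Pi(T-T')^2=o(m/n^2)$ for the prior used in Corollary \ref{main}. The agreement of
quadratic terms that Schennach found for ETEL and EL is therefore, in this averaged
sense, necessary for optimality.

\item Exponential tilting, continuous updating and every other GEL estimator with
$\nu\ne0$ have $\mathcal R$ of order $m^2$ wherever $|\alpha|$ is of order $m$. After
jackknifing they still exceed the bound by $2\nu^2\chi+o(m)$. Where $\alpha=0$, the
term $-2\nu\dot\alpha$ in (\ref{var}) can put them below $\gamma$, but by item 1 this
gain cannot hold throughout a neighborhood.
\end{enumerate}

The proofs do not cover unbounded moment functions or instruments that are not
localized. The bound also refers to neighborhoods in which the optimal weights have no
known structure; smoothness or sparsity restrictions on them define a different problem.

\begin{thebibliography}{99}
\bibitem{bmz} Bobrovsky, B. Z., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cram\'er--Rao bounds. \emph{Ann. Statist.} 15.
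\bibitem{c87} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.
\bibitem{c07} Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. \emph{Econometrica} 75.
\bibitem{ccc} Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185.
\bibitem{cj} Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory} 25.
\bibitem{dgt} Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34.
\bibitem{dms} Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43.
\bibitem{din03} Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117.
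\bibitem{din09} Donald, S. G., Imbens, G. W. and Newey, W. K. (2009). Choosing instrumental variables in conditional moment restriction models. \emph{J. Econometrics} 152.
\bibitem{e} Efron, B. (1975). Defining the curvature of a statistical problem. \emph{Ann. Statist.} 3.
\bibitem{gl} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem{hhkn} Hahn, J., Hughes, D. W., Kuersteiner, G. and Newey, W. K. (2024). Efficient bias correction for cross-section and panel data. arXiv:2207.09943.
\bibitem{l} Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25.
\bibitem{ns} Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72.
\bibitem{nw} Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77.
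\bibitem{nsc} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\bibitem{s05} Schennach, S. M. (2005). Accompanying document to ``Point estimation with exponentially tilted empirical likelihood''. arXiv:math/0512181.
\bibitem{s07} Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35.
\bibitem{sgo} Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.
\bibitem{t} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{thebibliography}

\end{document}
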